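\documentclass[a4paper]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}

\title[Flat one-cut risk profiles]{Flat One-Cut Risk Profiles:\\
Examples, Planar Rigidity, and Inscribed Zonotopes of Large Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We call a finitely supported law flat if every partition of its support by a
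hyperplane is a globally optimal two-regime partition under quadratic loss.
Flat laws correspond to zonotopes inscribed in a sphere.  On the line they
exist with arbitrary masses.  In $\R^d$, two explicit families give flat laws
with up to $(d+1)^2$ atoms and $2^d(d+1)!-1$ optimal partitions.  We prove that
there is an absolute constant $N$ such that, for $d\geq2$, every flat law with
more than $N$ atoms whose support is not covered by two hyperplanes belongs to
one of these families.  It follows that the conjecture of Manecke and Sanyal on
inscribed zonotopes has at most finitely many irreducible counterexamples, up
to combinatorial type, and none of large rank.  We do not give a numerical
value for $N$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

The approximation of a random quantity by two values is a classical problem of
least-squares grouping and quantization \cite{fisher,lloyd}.  Nistor and
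Popescu \cite{np} interpret it as a two-regime description of risk and follow
the optimized error as the cut moves through a finite law.  For log-concave
masses on an equally spaced support, this profile is convex and at most two
cuts are optimal.  For random vectors they characterize convexity along a fixed
direction and reduce the global problem to a search over halfspaces.  They also
note that the uniform law on the vertices of a square has two optimal
partitions.  One may ask whether convexity in every direction allows the search
to be narrowed any further.

The laws studied here are the extreme obstruction to such an improvement.  For
a finitely supported random vector $X$ in $\R^d$, the risk of a partition
$A\mid A^c$ is
\[
 \min_{a,b\in\R^d}
 \E\bigl[|X-a|^2\mathbf 1_{\{X\in A\}}+|X-b|^2\mathbf 1_{\{X\notin A\}}\bigr].
\]
The law is \emph{flat} if every partition of the support into two nonempty
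parts by a hyperplane minimizes this risk.  The profile of a flat law is convex
in every direction, and yet no halfspace is worse than another.  A flat law is
\emph{irreducible} if its support is not covered by two affine hyperplanes.

We determine how large such examples can be.  On the line there is no
restriction on the number of atoms or on their masses.  In $\R^d$, two families
related to the classical root systems give irreducible flat laws with up to
$(d+1)^2$ atoms and $2^d(d+1)!-1$ optimal partitions.  Our main result is the
converse: there is an absolute constant $N$ such that every irreducible flat
law in dimension $d\geq2$ with more than $N$ atoms belongs to one of these two
families.  Both numbers above are therefore best possible for irreducible flat
laws in all large dimensions.  For fixed $d$ and large $n$, we also find the
exact maximum number of optimal partitions of a flat law with $n$ atoms,
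irreducible or not.

The link with geometry is the formula for the gain of a partition.  It says
that the lift zonoid of the law, in the sense of Koshevoy and Mosler
\cite{koshevoy-mosler}, lies in a ball after a rescaling, and that the optimal
partitions are points of contact with the sphere.  Flat laws thus correspond to
zonotopes with all their vertices on a sphere.  These were studied by Manecke
and Sanyal \cite{ms}.  They proved that the associated hyperplane arrangements
are simplicial and that all restrictions of reflection arrangements occur.
They conjectured that no other combinatorial type occurs in rank at least three
\cite[Conjecture~1.7]{ms}.  Assuming that the Gr\"unbaum--Cuntz catalogue of
simplicial arrangements is complete, they verified the conjecture in rank three
and showed that each rank $r\geq3$ contains only finitely many irreducible
types \cite[Theorems~1.5 and~1.6]{ms}.  Our theorem gives this finiteness
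without the assumption.  It also proves the conjecture for irreducible
arrangements of every sufficiently large rank.  We do not list the examples
with at most $N$ hyperplanes, so the full conjecture is not settled here.

The first new step is a count in rank three.  Two generators which span an
ordinary line must be orthogonal, and a comparison of polar lines with
Melchior's inequality shows that $n$ generators span at most $3n-3$ ordinary
lines.  The structure theorem of Green and Tao \cite{green-tao} then applies.
That theorem was used earlier for simplicial arrangements by Panov and Tahar
\cite{panov-tahar}, who take a linear bound of this kind as a hypothesis.  The
bound in rank three passes to all ranks through the growth rate theorem of
Geelen, Kung and Whittle \cite{gkw}.  The second new step is to find a large
braid arrangement inside the configuration and to show that it can grow only
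within the two classical families.  The outcome resembles the classification of
finite Weyl groupoids \cite{cuntz-heckenberger}, where an integrality condition
is assumed in place of the sphere.

The paper is organized as follows.  Section~\ref{sec:lift} relates flat laws to
zonotopes, and Section~\ref{sec:examples} gives the examples.
Section~\ref{sec:balance} collects the local consequences of flatness.  Planar
laws are treated in Section~\ref{sec:plane}, and a quadratic bound in every
dimension follows in Section~\ref{sec:quadratic}.  The classification is proved
in Section~\ref{sec:classification}.  In Section~\ref{sec:consequences} we
return to risk profiles and to the conjecture, and a short conclusion closes
the paper.

\part{Flat laws: the lift and the examples}

\section{The lifted gain formula}\label{sec:lift}

In this section we rewrite the gain of a partition as the length of a signed
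sum of vectors.

Let $X$ take the distinct values $x_1,\dots,x_n\in\R^d$, $d\geq1$, with masses
$p_i>0$.  Throughout, $\E X=0$ and the support is not contained in a
hyperplane.  We use the Euclidean norm; a loss $x^{\mathsf T}Mx$ with $M$
positive definite is covered by passing to $M^{1/2}X$.  For
$A\subseteq\{1,\dots,n\}$ put
\[
 P_A:=\sum_{i\in A}p_i,\qquad S_A:=\sum_{i\in A}p_ix_i.
\]
When $0<P_A<1$, the conditional means of the two regimes are $S_A/P_A$ and
$-S_A/(1-P_A)$.  Hence the risk of $A\mid A^c$ is $\E|X|^2-B(A)$, where
\begin{equation}\label{eq:gain}
 B(A):=\frac{|S_A|^2}{P_A(1-P_A)}
\end{equation}
is the gain used in \cite{np}.  Write $B^*:=\max_AB(A)>0$.  Partitions are
unordered and have two nonempty parts.  A \emph{halfspace partition} is one
whose parts are strictly separated by a hyperplane.  Thus $X$ is flat when
$B(A)=B^*$ for every halfspace partition.

\begin{definition}[Inscribed systems]\label{def:system}
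A \emph{system} is a finite set $\Phi$ of nonzero vectors in a Euclidean space,
called generators, such that $\Phi\cap\R\alpha=\{\alpha,-\alpha\}$ for all
$\alpha\in\Phi$.  Its \emph{rank} is the dimension of its span.  Its
\emph{vertices} are the sums
\[
 w(u):=\sum_{\alpha\in\Phi:\ \ip u\alpha>0}\alpha,
\]
where $u$ is orthogonal to no generator.  The system is \emph{inscribed} if all
vertices have the same length, called the radius.
\end{definition}

If $\Phi=\{\pm v_1,\dots,\pm v_n\}$, these are the vertices of the zonotope
$\sum_i[-v_i,v_i]$.  They correspond bijectively to the chambers of the
arrangement of the hyperplanes $v_i^\perp$.  Two systems, or two laws, are
\emph{similar} if they differ by an isometry and a dilation.

\begin{proposition}[Flat laws and inscribed systems]\label{prop:lift}
Scale $X$ so that $B^*=1$, and put $v_i:=p_i(1,x_i)\in\R^{d+1}$ and
$\Phi_X:=\{\pm v_1,\dots,\pm v_n\}$.  Then $X$ is flat if and only if $\Phi_X$
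is inscribed.  In that case, if $\Phi_X$ has $v$ vertices, $X$ has exactly
$v/2-1$ optimal partitions.

Conversely, let $\Phi$ be an inscribed system of radius one spanning
$\R^{d+1}$, $d\geq1$.  Let $f=w(u)$ be a vertex, and let $v_1,\dots,v_n$ be the
generators with $\ip u{v_i}>0$.  Then
\begin{equation}\label{eq:law}
 p_i:=\ip{v_i}f,\qquad x_i:=\frac{v_i}{p_i}-f
\end{equation}
define a flat law on $f^\perp\cong\R^d$ with $B^*=1$ and $\Phi_X=\Phi$.
\end{proposition}

\begin{proof}
Let $\varepsilon_i=1$ on $A$ and $\varepsilon_i=-1$ on $A^c$.  Then
$w_A:=\sum_i\varepsilon_iv_i=(2P_A-1,2S_A)$, and \eqref{eq:gain} gives
\begin{equation}\label{eq:sphere}
 |w_A|^2=1+4P_A(1-P_A)\bigl(B(A)-1\bigr).
\end{equation}
The empty set and the full set give the unit vectors $\mp(1,0)$.  The vertices
of $\Phi_X$ are these two vectors and the vectors $w_A$ of the halfspace
partitions.  This proves the equivalence.

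All the $w_A$ lie in the unit ball.  If $A$ is optimal, then
$|w_A-2\varepsilon_iv_i|\leq1=|w_A|$, and hence
\begin{equation}\label{eq:flip}
 \varepsilon_i\ip{w_A}{v_i}\geq|v_i|^2>0 .
\end{equation}
Thus every optimal partition is a halfspace partition.  Each of them gives two
opposite vertices, which proves the count.

For the converse, the whole zonotope lies in the unit ball, so the argument for
\eqref{eq:flip} gives $p_i>0$.  Since $\sum_iv_i=f$, we have $\sum_ip_i=1$ and
$\sum_ip_ix_i=0$.  In the decomposition $\R f\oplus f^\perp$ we have
$v_i=p_i(1,x_i)$.  The atoms are therefore distinct and lie in no hyperplane.
Identity \eqref{eq:sphere} does not depend on the normalization of $B^*$.  It
gives $B(A)\leq1$, with equality for every halfspace partition.
\end{proof}

\begin{remark}[The marginal signal]
Fix a direction with $m$ fibers.  Let $V_1,\dots,V_{m-1}$ be the risks of the
cuts between consecutive fibers, and put $V_0=V_m=\E|X|^2$.  The signal $H_i$
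of \cite{np} is $V_{i-1}-V_i$ divided by the mass of the $i$th fiber.  For a
flat law, $H_1>0>H_m$ and all other signals vanish.  The monotonicity
hypothesis of \cite{np} therefore holds in every direction.
\end{remark}

\section{Laws for which every halfspace is optimal}\label{sec:examples}

We begin on the line, where the masses can be prescribed freely.

\begin{example}[All scalar cuts may be optimal]\label{ex:line}
Given positive masses $p_1,\dots,p_n$ of sum one, with $n\geq2$, let $P_i$ be
their partial sums and put
\[
 x_i:=\frac{\sqrt{P_{i-1}(1-P_{i-1})}-\sqrt{P_i(1-P_i)}}{p_i}.
\]
The atoms increase strictly, because $\sqrt{P(1-P)}$ is strictly concave.
Moreover $\sum_{j\leq i}p_jx_j=-\sqrt{P_i(1-P_i)}$, so the law is centered and
every cut has gain one.  Without equal spacing, therefore, no condition on the
masses can exclude a tie between all $n-1$ cuts.
\end{example}

The next two families are known in the language of arrangements; see
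\cite[Proposition~1.3 and Section~6.3]{ms}.  We write them in coordinates in
which the verification is a single integral.  Let $k\geq2$ and
$a_1,\dots,a_k>0$.  Let $e_1,\dots,e_k$ be orthogonal vectors with
$|e_i|^2=1/a_i$, and let $b\geq-\min_ia_i$.  Define
\begin{align}
 \Phi_{\mathrm A}(a)&:=\{\pm a_ia_j(e_i-e_j):i<j\},\label{eq:A}\\
 \Phi_{\mathrm B}(a,b)&:=\{a_ia_j(\pm e_i\pm e_j):i<j\}
      \cup\{\pm a_i(a_i+b)e_i:a_i+b>0\}.\label{eq:B}
\end{align}
Their ranks are $k-1$ and $k$.  We call these systems \emph{classical}, and we
use the same word for the laws obtained from them by rescaling and
\eqref{eq:law}.

\begin{proposition}[The classical examples]\label{prop:classical}
The systems \eqref{eq:A} and \eqref{eq:B} are inscribed.  In particular, for
every $d\geq1$ there is a flat law in $\R^d$ with $(d+1)^2$ atoms and
$2^d(d+1)!-1$ optimal partitions.
\end{proposition}

\begin{proof}
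Take $u$ generic and relabel so that $\ip u{e_1}<\dots<\ip u{e_k}$.  In
\eqref{eq:B}, first change the signs of the $e_i$ so that these numbers are
positive.  Put $T:=\sum_ia_i$ and divide $[0,T]$ into consecutive intervals of
lengths $a_1,\dots,a_k$, with midpoints $t_1,\dots,t_k$.  Adding the generators
on the positive side of $u$ gives
\[
 w(u)=\sum_ia_i(2t_i+c)e_i,
\]
where $c=-T$ for \eqref{eq:A} and $c=b$ for \eqref{eq:B}.  Therefore
\[
 |w(u)|^2=\sum_ia_i(2t_i+c)^2
 =\int_0^T(2t+c)^2\,dt-\frac13\sum_ia_i^3,
\]
which does not depend on the ordering.  For $k=d+1$ and $b=0$, the system
\eqref{eq:B} has $k^2$ pairs of generators and $2^kk!$ chambers.
Proposition~\ref{prop:lift} gives the last assertion.
\end{proof}

\begin{example}[Six atoms and eleven optimal partitions]
The system $\Phi_{\mathrm A}(1,1,1,1)$ has $24$ vertices.  It gives, up to
similarity, the planar law with atoms
\[
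 (\pm2\sqrt5,4),\qquad(0,-6),\qquad(\pm\sqrt5,-1),\qquad(0,2/3),
\]
of masses $1/10$, $1/10$, $1/5$ and $3/10$ each, respectively.  All eleven
halfspace partitions have gain $4$.
\end{example}

There are two further sources of examples.  A union of mutually orthogonal
inscribed systems is inscribed, since its vertices are the sums of one vertex
from each part.  Also, every reduced root system is inscribed, because its
reflection group permutes the chambers transitively
\cite[Proposition~2.7]{ms}.  Thus $E_8$ gives a flat law with $120$ atoms in
$\R^7$, where a classical law has at most $64$.

\part{The rigidity of flat laws}

\section{The balance identity}\label{sec:balance}

We now express the condition on the vertices in terms of two-dimensional
subspaces.  The identity below and the two closure properties which follow from
it are contained in the work of Manecke and Sanyal
\cite[Theorems~1.1, 1.2 and~3.6]{ms}.  We include proofs in the form that we
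need.

We use projective language.  A \emph{point} of $\Phi$ is a pair $\pm\alpha$ of
generators, and any nonzero multiple of $\alpha$ may be used to name it.  The
number of points is $n(\Phi)$.  A \emph{line} is a two-dimensional subspace,
and it is \emph{ordinary} if it contains exactly two points.

\begin{lemma}[Balance]\label{lem:balance}
A system $\Phi$ is inscribed if and only if, for every $\alpha\in\Phi$ and
every open two-dimensional half-plane $\Pi$ bounded by $\R\alpha$,
\begin{equation}\label{eq:balance}
 \sum_{\beta\in\Phi\cap\Pi}\ip\alpha\beta=0.
\end{equation}
\end{lemma}

\begin{proof}
The vertices of two chambers adjacent along $\alpha^\perp$ are
$c(u)\pm\alpha$.  Here $u$ is a generic vector in their common wall, and $c(u)$
is the sum of the generators $\beta$ with $\ip u\beta>0$.  The adjacency graph
of the chambers is connected.  Hence $\Phi$ is inscribed exactly when
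$\ip\alpha{c(u)}=0$ for all $\alpha$ and all generic $u\in\alpha^\perp$.

Denote the sum in \eqref{eq:balance} by $s(\Pi)$, so that $s(-\Pi)=-s(\Pi)$.
Then $\ip\alpha{c(u)}$ is the sum of $s(\Pi)$ over the half-planes on which $u$
is positive.  This proves sufficiency.  Distinct planes through $\alpha$ define
distinct hyperplanes of $\alpha^\perp$.  When $u$ crosses just one of them, the
sum changes by $\pm2s(\Pi)$, which proves necessity.
\end{proof}

\begin{corollary}[Local rules]\label{cor:rules}
Let $\Phi$ be inscribed.
\begin{enumerate}
\item[(a)] If $\alpha,\beta$ are distinct nonorthogonal points, there is
$t\neq0$ such that $\beta+t\alpha$ is a point and $\ip\alpha{\beta+t\alpha}$
has the opposite sign to $\ip\alpha\beta$.  In particular, the two points of an
ordinary line are orthogonal.
\item[(b)] Suppose that a line contains exactly three points.  Choose their
generators $\alpha,\beta,\gamma$ so that a combination with positive
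coefficients vanishes.  Then
$\ip\alpha\beta=\ip\beta\gamma=\ip\alpha\gamma<0$.
\item[(c)] For every subspace $F$, the system $\Phi\cap F$ is inscribed.
\item[(d)] For $\alpha\in\Phi$ there is an inscribed system $\Phi/\alpha$ whose
points are the orthogonal projections to $\alpha^\perp$ of the other points
of $\Phi$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply \eqref{eq:balance} to the half-plane containing $\beta$.  In
(b), the vectors $\beta$ and $-\gamma$ lie on the same side of $\R\alpha$, so
$\ip\alpha\beta=\ip\alpha\gamma$.  The other equality follows by symmetry.
Taking the scalar product of the vanishing combination with $\alpha$ shows that
the common value is negative.  Part (c) holds because \eqref{eq:balance} is
inherited by $\Phi\cap F$.

For (d), take as generators the sums $\sum_{\beta\in\Phi\cap\Pi}\beta$, over
the half-planes $\Pi$ bounded by $\R\alpha$ which meet $\Phi$.  They are
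nonzero, and they lie in $\alpha^\perp$ by \eqref{eq:balance}.  The vertices of
this system are the vectors $c(u)$ of the preceding proof, and
$|c(u)|^2=|c(u)+\alpha|^2-|\alpha|^2$ is constant.
\end{proof}

We refer to (a) as an \emph{exchange along $\alpha$}.  A system is
\emph{irreducible} if it is not the union of two nonempty, mutually orthogonal
subsets.  Equivalently, the graph joining nonorthogonal generators is
connected.  By (c), every inscribed system is an orthogonal union of
irreducible inscribed components.  If a connected set of generators spans $F$,
then $\Phi\cap F$ is irreducible, since no generator in $F$ can be orthogonal
to all of them.

\begin{lemma}[Two hyperplanes]\label{lem:round}
An inscribed system $\Phi$ spanning $V$ is irreducible if and only if it is not
covered by two linear hyperplanes of $V$.  If $\Phi$ is irreducible of rank at
least two, then every $\Phi/\alpha$ is irreducible.
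\end{lemma}

\begin{proof}
A reducible system is clearly covered by two hyperplanes.  Suppose that $\Phi$
is irreducible, let $H$ be a hyperplane, and let $W\neq0$ be the span of
$\Phi\setminus H$.  A generator $\gamma\notin W$ lies in $H$.  If it were not
orthogonal to some $\beta\in\Phi\setminus H$, an exchange would give a point
$\beta+t\gamma\notin H$ with $t\neq0$, and so $\gamma\in W$.  Therefore
$\Phi\subset W\cup W^\perp$, and $W=V$.  No second hyperplane can contain
$\Phi\setminus H$.  Finally, a cover of $\Phi/\alpha$ by two hyperplanes would
lift to such a cover of $\Phi$.
\end{proof}

In particular, a flat law $X$ is irreducible in the sense of the introduction
exactly when $\Phi_X$ is irreducible.  This is the case for the law with
$(d+1)^2$ atoms in Proposition~\ref{prop:classical}.

\section{Ordinary lines bound the planar laws}\label{sec:plane}

A planar law gives a system of rank three, that is, a noncollinear set of
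points in the real projective plane.  Let $t_k$ be the number of lines
containing exactly $k$ of these points.  Melchior's inequality \cite{melchior}
states that every finite noncollinear set satisfies
\begin{equation}\label{eq:melchior}
 t_2\geq3+\sum_{k\geq4}(k-3)t_k.
\end{equation}
For inscribed systems, this lower bound on $t_2$ also yields an upper bound.

\begin{proposition}[Few ordinary lines]\label{prop:ordinary}
An inscribed system of rank three with $n$ points has at most $3n-3$ ordinary
lines.
\end{proposition}

\begin{proof}
For a point $\alpha$, let $k(\alpha)$ be the number of points on its polar line
$\alpha^\perp$.  Every ordinary line gives an orthogonal pair, so
$2t_2\leq\sum_\alpha k(\alpha)$.  Distinct points have distinct polar lines.
Hence, by \eqref{eq:melchior},
\[
 2t_2\leq3n+\sum_\alpha\bigl(k(\alpha)-3\bigr)_+
 \leq3n+\sum_{k\geq4}(k-3)t_k\leq3n+t_2-3.\qedhere
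\]
\end{proof}

We use the following case of the structure theorem of Green and Tao
\cite[Theorem~1.5]{green-tao}.

\begin{theorem}[Green--Tao]\label{thm:gt}
There is an absolute constant $K$ with the following property.  Let
$\mathcal P$ be a set of $n$ points in the real projective plane with at most
$3n$ ordinary lines, where $n$ is sufficiently large.  After a projective
transformation, $\mathcal P$ differs by at most $K$ added or deleted points
from one of the following sets:
\begin{enumerate}
\item[(i)] a subset of a line;
\item[(ii)] the set of the $2m$ points
\[
 c_j=\Bigl(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m,1\Bigr),\qquad
 \ell_j=\Bigl(-\sin\frac{\pi j}m,\cos\frac{\pi j}m,0\Bigr),\qquad 0\leq j<m;
\]
\item[(iii)] a coset $H\oplus g$, with $3g\in H$, of a finite subgroup $H$ of
the nonsingular real points of an irreducible cubic.
\end{enumerate}
\end{theorem}

In (iii) the neutral element $O$ is a real inflection point, and three points
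have sum $O$ when they form the intersection of the cubic with a line.

\begin{theorem}[Boundedness in rank three]\label{thm:rank-three}
There is an absolute constant $N_3$ such that every irreducible inscribed
system of rank three has at most $N_3$ points.
\end{theorem}

\begin{proof}
Let $\mathcal P$ be the set of points of such a system, and suppose that it is
large.  Proposition~\ref{prop:ordinary} allows us to apply
Theorem~\ref{thm:gt}.  We regard the projective transformation as a change of
basis, after which the scalar product has a positive definite matrix $G$.  We
exclude the three cases in turn.

\emph{Case} (i).  Let $L$ be the line and let $q\in\mathcal P\setminus L$.  All
but at most $K$ of the lines joining $q$ to $\mathcal P\cap L$ are ordinary.
Thus $q$ is orthogonal to two distinct points of $L$, and hence to $L$.  This
holds for every such $q$, contrary to irreducibility.

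\emph{Case} (ii).  Take indices modulo $m$, ignoring the sign of $\ell_j$.  The
tangent to the circle at $c_j$ meets the model set in $c_j,\ell_{2j}$.  The
chord through $c_i,c_j$ meets it in $c_i,c_j,\ell_{i+j}$.  Call a tangent or a
chord \emph{clean} if it contains none of the added or deleted points.

At least $m-2K$ tangents are clean, and these are ordinary lines.  At each
corresponding angle $\theta=2\pi j/m$, orthogonality gives
\[
 \tfrac12(G_{22}-G_{11})\sin2\theta+G_{12}\cos2\theta
 -G_{13}\sin\theta+G_{23}\cos\theta=0.
\]
A nonzero trigonometric polynomial of degree at most two has at most four zeros
in a period.  Thus $G=\operatorname{diag}(1,1,\gamma)$, up to a positive factor
which we may ignore.

For the model points belonging to $\mathcal P$, write the generators as
$\pm\lambda_jc_j$ and $\pm\mu_j\ell_j$ with $\lambda_j,\mu_j>0$.  On a clean
chord put $s:=|\sin(\pi(i-j)/m)|>0$.  Then
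\[
 |\ip{c_i}{\ell_{i+j}}|=|\ip{c_j}{\ell_{i+j}}|=s,\qquad
 \ip{c_i}{c_j}=\gamma+1-2s^2,
\]
and Corollary~\ref{cor:rules}(b) gives
\begin{equation}\label{eq:chord}
 \lambda_i=\lambda_j,\qquad
 \mu_{i+j}^2s^2=\lambda_i^2(\gamma+1-2s^2)^2.
\end{equation}
At most $K$ chords through a model point belonging to $\mathcal P$ fail to be
clean.  Any two points $c_i,c_j\in\mathcal P$ are therefore joined by clean
chords to a common third one, and all the $\lambda_j$ are equal.

Now fix $\ell_k\in\mathcal P$.  At least $(m-2)/2-K$ clean chords pass through
it.  They are parallel chords of the unit circle, of length $2s$, so each value
of $s$ occurs at most twice.  But the second equation in \eqref{eq:chord} is
now a fixed equation of degree four in $s$.  This is impossible for large $m$.

\emph{Case} (iii).  After a further change of basis the cubic is
$y^2=x^3+ax+b$, possibly singular, and $O=(0,1,0)$.  The tangent at a
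nonsingular point $q$ meets the cubic only in $q$ and $q^*:=\ominus2q$.  Since
$3g\in H$, the map $q\mapsto q^*$ preserves the coset.  It is at most
four-to-one and has at most nine fixed points.  Moreover, a given point of the
plane lies on the tangents at no more than six nonsingular points, by
B\'ezout's theorem applied to its polar conic.  Hence, for all but a bounded
number of points $q$ of the coset, the tangent at $q$ is an ordinary line of
$\mathcal P$ with points $q,q^*$.  For these points $q\perp q^*$.

If $q=(x,y,1)$ with $y\neq0$, then $q^*=(x^*,y^*,1)$, where
\[
 \sigma=\frac{3x^2+a}{2y},\qquad x^*=\sigma^2-2x,\qquad
 y^*=y+\sigma(x^*-x).
\]
Thus $y^3\ip q{q^*}$ is a polynomial in $x,y$ of degree at most seven.  It has
more than $21$ zeros on the irreducible cubic, so it vanishes on the whole
cubic.  Let $x\to+\infty$ along the real curve.  Then $x^*\sim x/4$, so both
$q$ and $q^*$ tend to $O$ in the projective plane.  It follows that $O\perp O$,
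which contradicts the positive definiteness of $G$.
\end{proof}

\section{From the plane to a quadratic bound}\label{sec:quadratic}

Projection along generators carries the planar bound to every rank.  We use the
matroid of linear dependencies among the points, with the terminology of
\cite{oxley}.  The growth rate theorem \cite[Theorem~1.1]{gkw} contains the
following statement.

\begin{theorem}[Geelen--Kung--Whittle]\label{thm:gkw}
Let $\mathcal M$ be a minor-closed class of matroids.  Suppose that
$\mathcal M$ omits some simple matroid of rank two and that, for every prime
power $q$, it omits some $\mathrm{GF}(q)$-representable matroid.  Then there is
a constant $C$ such that every simple matroid of rank $r$ in $\mathcal M$ has
at most $Cr^2$ elements.
\end{theorem}

\begin{proposition}[Quadratic growth]\label{prop:quadratic}
There is an absolute constant $C_0\geq1$ such that $n(\Phi)\leq C_0r^2$ for
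every irreducible inscribed system $\Phi$ of rank $r\geq3$.
\end{proposition}

\begin{proof}
A simple minor of rank two can be obtained by contracting $r-2$ independent
points and then deleting points.  By Corollary~\ref{cor:rules}(d) and
Lemma~\ref{lem:round}, the first $r-3$ contractions give, after simplification,
the matroid of an irreducible inscribed system of rank three.  The minor
therefore has at most $N_3$ elements.

Apply Theorem~\ref{thm:gkw} to the class of real-representable matroids whose
simple minors of rank two have at most $N_3$ elements.  This class omits every
finite projective plane, since such a plane has no ordinary line and would
violate \eqref{eq:melchior}.
\end{proof}

\begin{corollary}[Orthogonal neighbours]\label{cor:star}
There is an absolute integer $s\geq3$ such that no generator of an inscribed
system is nonorthogonal to each of $s$ pairwise orthogonal generators.
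\end{corollary}

\begin{proof}
Suppose that $\beta$ is nonorthogonal to the pairwise orthogonal generators
$\alpha_1,\dots,\alpha_s$.  An exchange along $\alpha_i$ reverses the sign of
the scalar product with $\alpha_i$ and preserves the other $s-1$ scalar
products.  Repeated exchanges produce all $2^s$ sign patterns, and hence at
least $2^{s-1}$ points.  They lie in $\spn(\beta,\alpha_1,\dots,\alpha_s)$,
which carries an irreducible inscribed system of rank $s$ or $s+1$.  Thus
$2^{s-1}\leq C_0(s+1)^2$, which fails for large $s$.
\end{proof}

\section{The classification in large rank}\label{sec:classification}

We first show that the points of a classical system determine the form of its
generators.  We then find a large classical subsystem and enlarge it one
dimension at a time.  The constants $C_0$ and $s$ are those of
Section~\ref{sec:quadratic}.

A system has \emph{type} A if its points are the differences $b_i-b_j$ of
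affinely independent vectors $b_1,\dots,b_k$.  It has \emph{type} B if, for
some basis $e_1,\dots,e_k$ of its span, its points are all the $e_i\pm e_j$,
$i<j$, together with some of the $e_i$, possibly none.  These definitions do
not involve the scalar product.

\begin{lemma}[The lengths are forced]\label{lem:metric}
An inscribed system of rank at least four and of type {\rm A} or {\rm B} is
similar to a system \eqref{eq:A} or \eqref{eq:B}, respectively.
\end{lemma}

\begin{proof}
Two points with disjoint pairs of indices span an ordinary line and are
therefore orthogonal.  In type B, it follows at once that the $e_i$ are
orthogonal.  In type A, it follows that
$\rho_i:=\ip{b_i-b_j}{b_i-b_l}$ does not depend on the distinct indices
$j,l\neq i$.  Corollary~\ref{cor:rules}(b) gives $\rho_i>0$, and
$|b_i-b_j|^2=\rho_i+\rho_j$.  The simplex with vertices $b_i$ is thus congruent
to one whose vertices are orthogonal vectors $e_i$ with $|e_i|^2=\rho_i$.  In
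both types put $a_i:=|e_i|^{-2}$.

Write a generator with indices $i,j$ as $c\,a_ia_j(\pm e_i\pm e_j)$ with $c>0$.
Two points with indices $i,l$ and $j,l$, where $i\neq j$, span a line with
exactly one further point, which has indices $i,j$.  By
Corollary~\ref{cor:rules}(b), their generators have scalar products of equal
absolute value with the third generator.  This says that their factors $c$
agree.  Hence $c$ is the same for all these generators, and we scale it to one.

In type B, denote the remaining generators by $\pm\kappa_ie_i$, where
$\kappa_i\geq0$ and $\kappa_i=0$ means that the point is absent.  Apply
\eqref{eq:balance} to $e_i-e_j$ and the half-plane containing $e_i$, $e_j$ and
$e_i+e_j$.  We obtain
\[
 \frac{\kappa_i}{a_i}-\frac{\kappa_j}{a_j}+a_j-a_i=0.
\]
Thus $\kappa_i=a_i(a_i+b)$ for a constant $b\geq-\min_ia_i$.
\end{proof}

\begin{proposition}[A large subsystem of type A]\label{prop:seed}
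For every $m\geq4$ there is $r(m)$ with the following property.  If $\Phi$ is
an irreducible inscribed system of rank at least $r(m)$, then there is a
subspace $F$ of dimension $m$ such that $\Phi\cap F$ spans $F$, is irreducible
and has type {\rm A}.
\end{proposition}

\begin{proof}
Fix an integer $L>C_0m^3$ and a generator $\alpha$.  By
Lemma~\ref{lem:round}, the generators outside $\alpha^\perp$ contain a basis of
$\spn\Phi$.  By Corollary~\ref{cor:star}, no $s$ vectors of this basis are
pairwise orthogonal.  If the rank is large, Ramsey's theorem gives pairwise
nonorthogonal vectors $\beta_1,\dots,\beta_L$ among them.

Their span contains at most $C_0L^2$ points.  Choose $m$ of the $\beta_i$
uniformly at random.  A point with at least three nonzero coordinates in the
basis $(\beta_i)$ lies in the span of the chosen vectors with probability at
most $(m/L)^3$.  The expected number of such points is at most $C_0m^3/L<1$.
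After relabelling, every point in $F:=\spn(\beta_1,\dots,\beta_m)$ therefore
has at most two nonzero coordinates.

For distinct $i,j\leq m$, an exchange gives a point $\beta_i-g_{ij}\beta_j$
with $g_{ij}\neq0$.  For every third index $l\leq m$, the line joining any such
point to $\beta_l$ is ordinary.  Consequently
\[
 g_{ij}=\frac{\ip{\beta_i}{\beta_l}}{\ip{\beta_j}{\beta_l}}.
\]
Thus the point is unique.  Using a fourth index, we also get
$g_{1i}g_{ij}=g_{1j}$ for distinct $i,j>1$.  Put $b_1:=\beta_1$,
$b_j:=g_{1j}\beta_j$ for $2\leq j\leq m$, and $b_{m+1}:=0$.  The points in $F$
are exactly the differences $b_i-b_j$.  The subsystem is irreducible because
the $\beta_i$ are pairwise nonorthogonal.
\end{proof}

The next statement fails in small rank, as the inclusion $A_7\subset E_8$
shows.  In large rank, an extension of that kind would have cubically many
points.

\begin{proposition}[Adding one dimension]\label{prop:extension}
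There is an absolute constant $m_0\geq4$ with the following property.  Let
$\Phi$ be an irreducible inscribed system spanning $V$, and let $F$ be a
hyperplane of $V$ with $\dim F\geq m_0$.  If $\Phi\cap F$ spans $F$ and has
type {\rm A} or {\rm B}, then $\Phi$ has type {\rm A} or {\rm B}.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:metric} we may identify $\Phi\cap F$ with \eqref{eq:A} or
\eqref{eq:B}.  Let $f_i$ be the orthogonal projection of $e_i$ to $F$.  In
type B we have $f_i=e_i$, and we put $\tau:=0$.  In type A we have
$f_i=e_i-\tau\sum_ja_je_j$ with $\tau:=1/\sum_ja_j$, and the only linear
relation among the $f_i$, up to a factor, is $\sum_ia_if_i=0$.  In both types
\begin{equation}\label{eq:gram}
 \ip{f_i}{f_j}=\frac{\delta_{ij}}{a_i}-\tau,\qquad
 \omega=\sum_ia_i\ip\omega{f_i}f_i\quad(\omega\in F),
\end{equation}
and all the $f_i-f_j$ are points of $\Phi$.

Take $m_0>8s$, so that $k>8s$.  Any $k-1$ of the $f_i$ are independent.  Hence
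a vector has at most one expansion $\sum_iq_if_i$ with at most $4s$ nonzero
coefficients.  Below, the \emph{support} of a vector and its coefficient sum
$Q:=\sum_iq_i$ always refer to this expansion.  Let $y$ be a unit normal to $F$
in $V$, and let $\Omega$ be the set of $\omega\in F$ such that $y+\omega$ is a
point of $\Phi$.  This describes each point outside $F$ exactly once.

\emph{Step 1: the supports are bounded.}  Let $\omega\in\Omega$, and choose a
maximal family of disjoint pairs $\{i,j\}$ with
$\ip\omega{f_i}\neq\ip\omega{f_j}$.  The corresponding points $f_i-f_j$ are
pairwise orthogonal, so there are fewer than $s$ pairs by
Corollary~\ref{cor:star}.  On the remaining indices, $\ip\omega{f_i}$ has a
constant value $c$.  In type B, the same corollary applied to $s$ points
$f_i+f_j$ with disjoint indices gives $c=0$.  In type A, we may subtract
$c\sum_ia_if_i=0$ from the expansion in \eqref{eq:gram}.  In either type, the
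support of $\omega$ has fewer than $2s$ indices.

\emph{Step 2: the supports have at most two indices.}  Suppose that
$q_i\neq0=q_j$ for some $\omega\in\Omega$.  Then
$\ip{y+\omega}{f_i-f_j}=q_i/a_i\neq0$, and an exchange gives
\begin{equation}\label{eq:transfer}
 \omega+t(f_j-f_i)\in\Omega\qquad\text{for some }t\neq0.
\end{equation}
This puts $j$ in the support and changes only the coefficients at $i$ and $j$.
Suppose that the support of $\omega$ contains three indices.  Applying
\eqref{eq:transfer} once to each of them, we reach an element of $\Omega$ whose
support contains any prescribed triple outside the original support.  By Step~1
and Proposition~\ref{prop:quadratic},
\[
 \binom{k-2s}3\leq\binom{2s}3|\Omega|\leq\binom{2s}3C_0(k+1)^2.
\]
We choose $m_0$ so large that this fails for all $k\geq m_0$.

We record two facts about distinct $\omega,\omega'\in\Omega$.  A third point on
the line through $y+\omega$ and $y+\omega'$ is either $\omega-\omega'$ or
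$y+(1-t)\omega+t\omega'$ with $t\neq0,1$.  Moreover, if the supports are
disjoint and the coefficient sums are $Q,Q'$, then \eqref{eq:gram} gives
\begin{equation}\label{eq:disjoint}
 \ip{y+\omega}{y+\omega'}=1-\tau QQ'.
\end{equation}

\emph{Step 3: some support has two indices.}  Let
$\omega=qf_i+q'f_j\in\Omega$ with $qq'\neq0$, and put $Q:=q+q'$.  By Step~2,
the move \eqref{eq:transfer} must carry a whole coefficient to the new index.
Hence $qf_i+q'f_j\in\Omega$ for all $i\neq j$.

If two disjoint supports together have at least three indices, the
corresponding line is ordinary, and \eqref{eq:disjoint} vanishes.  Taking two
disjoint copies of $\omega$ gives $\tau Q^2=1$.  Thus $\Phi\cap F$ has type A
and $Q\neq0$.  Comparing any nonzero element of $\Omega$ with a disjoint copy
of $\omega$ shows that its coefficient sum is also $Q$.  Furthermore
$0\notin\Omega$.  Otherwise the nonorthogonal points $y$ and $y+\omega$ would
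need a third point on their line.  It cannot be $y+t\omega$ with $t\neq0,1$,
since $tQ\neq Q$.  It cannot be $\omega$, since the points in $F$ have
coefficient sum zero.

Put $u_i:=f_i+y/Q$.  By \eqref{eq:gram} and $\tau Q^2=1$, these vectors form an
orthogonal basis of $V$.  We have $f_i-f_j=u_i-u_j$, and
$y+\sum_iq_if_i=\sum_iq_iu_i$ whenever $\sum_iq_i=Q$.  The points of $\Phi$ are
therefore some of the $u_i$ and the vectors $u_i-gu_j$, where $g$ ranges over a
finite set $R\subset\R\setminus\{0\}$ which does not depend on $i\neq j$.  This
set contains $1$ and $-q'/q\neq1$.  For $g\in R$, the points $u_1-gu_2$ and
$u_2-gu_3$ are not orthogonal, and the only possible third point on their line
is $u_1-g^2u_3$.  Thus the finite set $R$ is closed under squaring.  It follows
that $R=\{1,-1\}$, and $\Phi$ has type B.

\emph{Step 4: every support has at most one index.}  By irreducibility,
$\Omega$ contains a nonzero vector.  By \eqref{eq:transfer}, the nonzero
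elements of $\Omega$ are the vectors $qf_i$, where $q$ ranges over a nonempty
set $R\subset\R\setminus\{0\}$ which does not depend on $i$.  For $q,q'\in R$,
consider the line through $y+qf_1$ and $y+q'f_2$.  By \eqref{eq:disjoint},
\begin{equation}\label{eq:alternative}
 \tau qq'=1\qquad\text{or}\qquad qf_1-q'f_2\ \text{is a point of }\Phi.
\end{equation}

If $\Phi\cap F$ has type B, then $\tau=0$, and \eqref{eq:alternative} gives
$q'=\pm q$.  An exchange along $f_1+f_2$ must send $qf_1$ to $-qf_2$, so
$R=\{q,-q\}$.  With $e_{k+1}:=y/q$, the system $\Phi$ has type B.

If $\Phi\cap F$ has type A, then \eqref{eq:alternative} gives $qq'=1/\tau$ or
$q=q'$.  All elements of $R$ thus have the same sign.  Since $f_1$ is not a
point, the points on the line $\spn(y,f_1)$ are the vectors $y+qf_1$ with
$q\in R$, and possibly with $q=0$.  Let $\alpha$ be the one with the least
$|q|$.  All the others lie on one side of $\R\alpha$ and have positive scalar
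product with $\alpha$.  By \eqref{eq:balance} there are no others.  Hence
$R=\{q\}$ and $0\notin\Omega$.  The points of $\Phi$ are then the differences
of the affinely independent vectors $f_1,\dots,f_k,-y/q$, and $\Phi$ has
type A.
\end{proof}

\begin{theorem}[Classification of large inscribed systems]\label{thm:main}
There is an absolute constant $N$ such that every irreducible inscribed system
of rank at least three with more than $N$ points is similar to a system
$\Phi_{\mathrm A}(a)$ or $\Phi_{\mathrm B}(a,b)$.  In particular, this holds
for every irreducible inscribed system of rank greater than $N$.
\end{theorem}

\begin{proof}
Put $N:=C_0\,r(m_0)^2$.  If $n(\Phi)>N$, the rank exceeds $r(m_0)$ by
Proposition~\ref{prop:quadratic}.  Proposition~\ref{prop:seed} gives a subspace
$F$ of dimension $m_0$ spanned by an irreducible subsystem $\Phi\cap F$ of
type A.  As long as $F\neq\spn\Phi$, irreducibility provides a generator
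$\beta\notin F\cup F^\perp$.  The system $\Phi\cap(F+\R\beta)$ is inscribed and
irreducible, so it has type A or B by Proposition~\ref{prop:extension}.
Replace $F$ by $F+\R\beta$ and continue.  In the end $\Phi$ itself has type A
or B, and Lemma~\ref{lem:metric} applies.
\end{proof}

\section{Sharp bounds for flat laws}\label{sec:consequences}

We now translate the classification back to risk profiles.

\begin{corollary}[Irreducible flat laws]\label{cor:laws}
Let $X$ be a flat law in $\R^d$, $d\geq2$, with more than $N$ atoms, whose
support is not covered by two affine hyperplanes.  Then $X$ is similar to a
classical law.  It has at most $(d+1)^2$ atoms and at most $2^d(d+1)!-1$
optimal partitions.  Both bounds are attained whenever $(d+1)^2>N$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\Phi_X$; the law is recovered from
\eqref{eq:law} with $f=(1,0)$.  In rank $d+1$, type A has $\binom{d+2}2$ points
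and $(d+2)!$ chambers.  Type B has at most $(d+1)^2$ points and at most
$2^{d+1}(d+1)!$ chambers.  Propositions~\ref{prop:lift}
and~\ref{prop:classical} finish the proof.
\end{proof}

Example~\ref{ex:line} shows that $d\geq2$ is needed, and the law of $E_8$ shows
that $N\geq120$.  Without irreducibility the number of atoms is unbounded in
each dimension, but only because many atoms may be collinear.

\begin{corollary}[Flat laws with many atoms]\label{cor:count}
Let $d\geq1$ and $k:=\lceil d/2\rceil$.  All but at most $C_0(d+1)^2$ atoms of
a flat law in $\R^d$ lie on a union of $k$ affine lines.  If $n$ is
sufficiently large in terms of $d$, the greatest number of optimal partitions
of a flat law with $n$ atoms in $\R^d$ is
\[
 2^{d-k}\,n_1\cdots n_k-1,
\]
where $n_1,\dots,n_k$ are integers, as equal as possible, with sum
$n-(d+1-2k)$.  In particular, a planar flat law with sufficiently many atoms
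has all but one of them on a line, and it has exactly $2n-3$ optimal
partitions.
\end{corollary}

\begin{proof}
Decompose $\Phi_X$ into irreducible components.  Their ranks add up to $d+1$,
and their numbers of vertices multiply.  A component of rank two with $n_j$
points corresponds to $n_j$ collinear atoms and has $2n_j$ vertices.  There are
at most $k$ such components.  By Proposition~\ref{prop:quadratic}, the other
components together have at most $C_0(d+1)^2$ points.

With fewer than $k$ components of rank two, there are $O_d(n^{k-1})$ vertices.
With exactly $k$, the remaining rank is $d+1-2k\in\{0,1\}$, and there are
$2^{d+1-k}n_1\cdots n_k$ vertices.  All values $n_j\geq3$ occur, by
Example~\ref{ex:line} and orthogonal unions.  The product is greatest for
nearly equal factors, and it is then of order $n^k$.  It remains to apply
Proposition~\ref{prop:lift}.  For $d=2$ and large $n$, the component ranks must
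be two and one, which gives the last assertion.
\end{proof}

Following \cite{ms}, an arrangement is \emph{strongly inscribable} if it has
the form $\{\alpha^\perp:\alpha\in\Phi\}$ for an inscribed system $\Phi$.  An
irreducible arrangement, that is, one which is not a product, comes from an
irreducible system.

\begin{corollary}[The Manecke--Sanyal conjecture up to finitely many cases]
Up to combinatorial isomorphism, at most finitely many irreducible strongly
inscribable arrangements of rank at least three are not restrictions of
reflection arrangements, and none of them has rank greater than $N$.  Each rank
$r\geq3$ contains only finitely many combinatorial types of irreducible
strongly inscribable arrangements.
\end{corollary}

\begin{proof}
A system of type A gives the braid arrangement, up to a linear isomorphism.
Consider a system of type B and rank $k$ which contains exactly $j$ of the
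points $e_i$.  It gives the restriction of the reflection arrangement $D_{k+j}$
to the subspace $x_1=x_{k+1},\dots,x_j=x_{k+j}$.  By Theorem~\ref{thm:main},
every exception therefore has at most $N$ hyperplanes.  A bound on the number
of hyperplanes leaves finitely many combinatorial types.  The last assertion
follows in the same way from Proposition~\ref{prop:quadratic}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Convexity of the risk profile in every direction does not by itself narrow the
halfspace search, since every halfspace may be optimal.  On the line this can
happen with arbitrary masses.  In dimension at least two, an irreducible flat
law is classical as soon as its number of atoms exceeds an absolute constant,
and the classical examples give the exact extremal values in large dimension.

The constant comes from the theorems of Green and Tao and of Geelen, Kung and
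Whittle, and from Ramsey's theorem, and our argument gives no practical value
for it.  The finitely many remaining types include the exceptional root
systems.  Whether all of them are restrictions of reflection arrangements is
the part of the Manecke--Sanyal conjecture which we leave open.

\begin{thebibliography}{99}

\bibitem{cuntz-heckenberger}
M.~Cuntz and I.~Heckenberger, \emph{Finite Weyl groupoids},
J. Reine Angew. Math. \textbf{702} (2015), 77--108.

\bibitem{fisher}
W.~D. Fisher, \emph{On grouping for maximum homogeneity},
J. Amer. Statist. Assoc. \textbf{53} (1958), 789--798.

\bibitem{gkw}
J.~Geelen, J.~P.~S. Kung, and G.~Whittle, \emph{Growth rates of minor-closed
classes of matroids}, J. Combin. Theory Ser. B \textbf{99} (2009), 420--427.

\bibitem{green-tao}
B.~Green and T.~Tao, \emph{On sets defining few ordinary lines},
Discrete Comput. Geom. \textbf{50} (2013), 409--468.

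\bibitem{koshevoy-mosler}
G.~Koshevoy and K.~Mosler, \emph{Lift zonoids, random convex hulls and the
variability of random vectors}, Bernoulli \textbf{4} (1998), 377--399.

\bibitem{lloyd}
S.~P. Lloyd, \emph{Least squares quantization in PCM},
IEEE Trans. Inform. Theory \textbf{28} (1982), 129--137.

\bibitem{ms}
S.~Manecke and R.~Sanyal, \emph{Inscribable fans II: Inscribed zonotopes,
simplicial arrangements, and reflection groups}, arXiv:2203.11062, 2022.

\bibitem{melchior}
E.~Melchior, \emph{\"Uber Vielseite der projektiven Ebene},
Deutsche Math. \textbf{5} (1941), 461--475.

\bibitem{np}
M.-A. Nistor and I.~Popescu, \emph{One-cut risk profiles under quadratic loss:
Discrete convexity, continuous limits, and higher dimensions},
arXiv:2609.05357, 2026.

\bibitem{oxley}
J.~Oxley, \emph{Matroid theory}, second ed., Oxford University Press, 2011.

\bibitem{panov-tahar}
D.~Panov and G.~Tahar, \emph{Simplicial arrangements with few double points},
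arXiv preprint, 2024.

\end{thebibliography}

\end{document}
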